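# Which opinions can a weighted social network promote?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary opinion model of Li, Chen, Yang, and Szolnoki, agents on an undirected weighted network without self-loops imitate by pairwise comparison of scores. A score is a basic value, $\delta_A$ or $\delta_B$, plus accumulated feedback: $a,d\ge0$ for agreement and $b,c\le0$ for disagreement. We optimize the fixation probability of one randomly placed holder of $A$ over all networks. Under weak selection, some network favors $A$ if and only if $\delta_A>\delta_B$, or $b>c$, or $3a+b>c+3d$. The factor 3 is a universal bound on the structure coefficient, and unweighted networks approach it. At any fixed selection intensity $\beta>0$, with unrestricted weights, the last condition relaxes to $a>d$. The best fixation probability in large populations is then 1 whenever $b>c$, however inferior $A$ is otherwise. For $b\le c$ it is at most $1/(1+e^{-\beta(\delta_A-\delta_B)})$, and we determine exactly when this ceiling can be approached.

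**An opinion can surpass its rival in three ways. It can look better in the light of public information, it can reward agreement more, or it can make disagreement less painful. We ask which of these advantages a well-chosen network can exploit. Under weak selection, a larger reward for agreement counts for less than three times as much as an equal loss of tolerance, on every network. When strong ties are allowed, any single advantage is enough, but only tolerance can make the victory of a lone agent almost certain.**

## I. Introduction

Li *et al.* [1] introduced an opinion model that combines public information with feedback from neighbors under the pairwise comparison rule [2]. Using coalescing random walks [3,4], they expressed the weak-selection fixation probability through linear systems that are solved network by network. This leaves open how much can be gained by choosing the network, and how much by going beyond weak selection.

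Such questions have been answered for other update rules. Under weak selection, a population structure ranks two strategies by an inequality $\sigma a+b>c+\sigma d$, where $\sigma$ is the structure coefficient [5]. With averaged payoffs, $\sigma$ is unbounded over weighted networks for death–birth updating [3], and Chowdhury recently obtained the corresponding result for birth–death updating [6]. For pairwise comparison, large regular graphs give $\sigma\approx1$ [7], while heterogeneous graphs with accumulated payoffs can do better [8,9]. Joined stars are known promoters of cooperation [3,10], and their coalescence times are listed for two stars in Ref. [11]. To our knowledge, the supremum of $\sigma$ for this rule has not been determined.

Beyond weak selection, extremal results mostly concern constant fitness. Birth–death updating admits arbitrarily strong amplifiers [12]. Death–birth updating admits only bounded and transient ones [13], such as the fan of Allen *et al.* [14]. Svoboda and Chatterjee constructed networks that amplify cooperation in the prisoner's dilemma [15]. None of these works classifies the opinions that can be promoted in the model of Ref. [1].

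In this work, we give that classification, both under weak selection and at every fixed intensity. We find that $\sup\sigma=3$, so that the weak-selection criterion of Ref. [1] rejects, on every network, some opinions that can spread when ties are strong. We also find the best fixation probability, except in one parameter region where we only bound it.

We borrow the first-step bound of Tkadlec *et al.* [13], the weakly attached pairs of the fan [14], and the form of the martingale for stars [16]. The new ingredients are a sharp inequality between coalescence times and a set of subnetworks, each of which amplifies one advantage enough to outweigh the other scores.

Section II describes the model, Section III states and proves the results, and Section IV concludes. Three calculations are placed in the Appendix.

## II. Model

A *network* is a connected graph on $N\ge2$ vertices with weights $\omega_{ij}=\omega_{ji}\ge0$ and $\omega_{ii}=0$. It is *unweighted* if all weights are 0 or 1. We write
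$$\omega_i=\sum_j\omega_{ij},\qquad W=\sum_i\omega_i,\qquad p_{ij}=\frac{\omega_{ij}}{\omega_i},\qquad \pi_i=\frac{\omega_i}{W}.$$

Agent $i$ holds opinion $A$ ($s_i=1$) or $B$ ($s_i=0$) and has the score
$$f_i=\begin{cases}\delta_A+\sum_k\omega_{ik}\,[a s_k+b(1-s_k)],& s_i=1,\\[2pt] \delta_B+\sum_k\omega_{ik}\,[c s_k+d(1-s_k)],& s_i=0.\end{cases}\tag{1}$$
Unless stated otherwise, $a,d\ge0\ge b,c$. We put $\Delta=\delta_A-\delta_B$. Opinion $A$ has a *public advantage* if $\Delta>0$, an *agreement advantage* if $a>d$, and a *tolerance advantage* if $b>c$.

Agent $i$ copies agent $j$ at rate $p_{ij}F(f_j-f_i)$, where
$$F(z)=\frac1{1+e^{-\beta z}},\qquad\text{so that}\qquad \frac{F(z)}{F(-z)}=e^{\beta z}.$$

Let $\rho_A(i)$ be the probability of reaching all-$A$ when only $i$ holds $A$ initially, and let $\rho_A=N^{-1}\sum_i\rho_A(i)$. Define $\rho_B$ symmetrically. At $\beta=0$ we have $\rho_A=1/N$. As in Ref. [1], $A$ is *favored under weak selection* if $\rho_A'>0$, where the prime denotes the derivative in $\beta$ at 0.

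For fixed scores and fixed $\beta>0$, the best fixation probability in large populations is
$$\rho^*=\limsup_{N\to\infty}\ \sup\{\rho_A:\text{networks with $N$ vertices}\}.$$

## III. Results

**Theorem 1.** *Some network favors $A$ under weak selection if and only if*
$$\Delta>0,\qquad\text{or}\qquad b>c,\qquad\text{or}\qquad 3a+b>c+3d.\tag{2}$$
*The network can be taken arbitrarily large, and unweighted when the third inequality holds. If (2) fails and $\Delta,a,b,c,d$ are not all zero, then $\rho_A'<0$ on every network with $N\ge3$.*

**Theorem 2.** *Fix $\beta>0$. If $b\le c$, then $\rho_A\le F(\Delta)$ on every network. Moreover, exactly one of the following cases applies.*

| Case | Scores | Best fixation probability |
|---|---|---|
| (i) | $b>c$ | $\rho^*=1$ |
| (ii) | $b\le c$ and $\Delta>0$; or $b=c$ and $a>d$ | $\rho^*=F(\Delta)$ |
| (iii) | $b<c$, $\Delta\le0$, $a>d$ | $0<\rho^*<F(\Delta)$ |
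| (iv) | $b\le c$, $\Delta\le0$, $a\le d$ | $\rho^*=0$, and $\rho_A\le1/N$ on every network |

Subsections A and B prove Theorem 1, and Subsections C and D prove Theorem 2.

### A. Coalescing random walks

Give every vertex its own label, and let $i$ copy the label of $j$ at rate $p_{ij}$. Let $T_{ij}$ be the expected total time during which $i$ and $j$ carry different labels. Let $U_{ijk}$ be the expected total time during which $i,j,k$ carry three different labels. Both vanish when two indices coincide, and the definitions give
$$T_{jk}\le T_{ji}+T_{ik},\qquad U_{ijk}\le\min\{T_{ij},T_{ik},T_{jk}\}.\tag{3}$$

Tracing labels backward yields coalescing random walks [3,17]. Thus $T_{ij}$ and $U_{ijk}$ are the mean times of the first meeting among two and three independent walkers of rate one. For distinct indices,
$$2T_{ij}=1+\sum_l(p_{il}T_{lj}+p_{jl}T_{il}),\tag{4}$$
$$3U_{ijk}=1+\sum_l(p_{il}U_{ljk}+p_{jl}U_{ilk}+p_{kl}U_{ijl}).\tag{5}$$

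Put $P_i=\sum_jp_{ij}T_{ij}$ and $Q_i=\sum_{j,k}p_{ij}p_{ik}T_{jk}$, and define
$$K=\sum_i\pi_iP_i,\quad P=\sum_i\pi_i^2P_i,\quad Q=\sum_i\pi_i^2Q_i,\quad U=\sum_{i,j,k}\pi_i^2p_{ij}p_{ik}U_{ijk}.$$
The first-order formula of Ref. [1] can then be written as
$$N\rho_A'=\Delta K+\frac W2\Big[(a-d)Q+(b-c)(2P-Q)-(a+d-b-c)U\Big].\tag{6}$$
Appendix 1 derives this form for arbitrary real scores. The factor 3 comes from the following inequality.

**Lemma 1.** *At every vertex of every network, $2Q_i\le3P_i-\frac12$. In particular, $2Q<3P$.*

*Proof.* Let $R_i=\sum_{j,l}p_{ij}p_{jl}T_{il}$. Since $p_{ii}=0$, we may average Eq. (4) over $j$ with weights $p_{ij}$. This gives
$$2P_i=1+Q_i+R_i.$$
Equation (4) also holds with "$\le$" when its two indices coincide. Average it over pairs $(j,k)$ with weights $p_{ij}p_{ik}$, and use $T_{lk}\le T_{li}+T_{ik}$:
$$Q_i\le\frac12+\sum_{j,k,l}p_{ij}p_{ik}p_{jl}T_{lk}\le\frac12+R_i+P_i.$$
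Eliminating $R_i$ proves the claim. ∎

### B. Condition for $\rho_A>1/N$ under weak selection

Suppose that (2) fails. Lemma 1 gives $2P-Q>Q/3$. Since $b\le c$,
$$(a-d)Q+(b-c)(2P-Q)\le\frac Q3\,(3a+b-c-3d)\le0.$$
The terms $\Delta K$ and $-(a+d-b-c)U$ in Eq. (6) are also nonpositive, so $\rho_A'\le0$. For $N\ge3$, some vertex has two neighbors, and hence $K,U>0$. One of these two terms is then negative unless $\Delta=a=b=c=d=0$.

Conversely, each inequality in (2) is sufficient.

If $\Delta>0$, take any network and multiply its weights by a small constant. This leaves $K,P,Q,U$ unchanged and makes $W$ small, so $\rho_A'>0$.

If $b>c$, take a star of any fixed size with one edge of weight $w$ and the others of weight 1. Let $t$ be the largest hub–leaf time. By Eq. (4), leaf–leaf times are at most $t+\frac12$, and $2t\le1+t+\frac12$. Hence all $T_{ij}\le2$. As $w\to\infty$, two independent steps from the hub coincide with probability tending to 1, so $U\le Q\to0$. Meanwhile $K\le2$, $W\to\infty$, and the hub alone gives $P\ge\frac18$. Thus $\rho_A'>0$ for large $w$.

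If $3a+b>c+3d$, take the unweighted network with $L\ge2$ mutually adjacent hubs, each carrying $n$ leaves. Appendix 2 shows that, as $n\to\infty$, $K$ stays bounded and
$$P\to\frac{4L-1}{8L},\qquad Q\to\frac{3L-1}{4L},\qquad U\to\frac1{6L}.\tag{7}$$
The bracket in Eq. (6) tends to $\frac14(3a+b-c-3d)+O(1/L)$. Fix $L$ so large that this is positive. Since $W\to\infty$, we get $\rho_A'>0$ for large $n$, whatever the value of $\Delta$. This proves Theorem 1. ∎

The same calculation applies to every two-strategy game.

**Corollary.** *Let $\Delta=0$ and let $a,b,c,d$ be arbitrary real numbers. On every network, $\rho_A'>\rho_B'$ is equivalent to $\sigma a+b>c+\sigma d$, where*
$$\sigma=\frac{Q}{2P-Q}<3.$$
*The supremum of $\sigma$ is 3, even over unweighted networks.*

*Proof.* Exchange the two opinions in Eq. (6) and subtract. The $U$ terms cancel, which gives the formula for $\sigma$. Lemma 1 gives the bound, and Eq. (7) gives $\sigma\to3-1/L$. ∎

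In the donation game, the critical benefit-to-cost ratio is $(\sigma+1)/(\sigma-1)$ when $\sigma>1$, and cooperation is never favored when $\sigma\le1$. Under pairwise comparison with accumulated payoffs and weak selection, cooperation therefore requires a ratio above 2. Every such ratio suffices on some unweighted network.

### C. Upper bounds at any intensity of selection

In Subsections C and D and in Appendix 3 we set $\beta=1$. This loses nothing, because $\beta$ can be absorbed into the scores.

**The ceiling $F(\Delta)$.** When only $i$ holds $A$, each neighbor $j$ satisfies
$$f_i-f_j=\Delta+b\omega_i-c\omega_{ij}-d(\omega_j-\omega_{ij})\le\Delta+(b-c)\omega_i.\tag{8}$$
Put $\theta_i=\sum_jp_{ji}$, so that $\sum_i\theta_i=N$. If all these score differences are at most $z$, the seed is copied at rate at most $\theta_iF(z)$ and is lost at rate at least $F(-z)$. Hence
$$\rho_A(i)\le\frac{e^z\theta_i}{1+e^z\theta_i}.\tag{9}$$
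For $b\le c$ we may take $z=\Delta$. Concavity in $\theta_i$ then gives $\rho_A\le F(\Delta)$, as in Ref. [13]. Appendix 3 shows that $\rho^*<F(\Delta)$ when $b<c$ and $\Delta\le0$.

**An opinion without any advantage.** Assume case (iv). Consider a process in which every vertex starts with its own label and $i$ copies the label of $j$ at rate $p_{ij}F(g_j-g_i)$. Here $g_i$ is the sum of $d\,\omega_{ik}$ over neighbors $k$ sharing the label of $i$, and of $c\,\omega_{ik}$ over the other neighbors.

Couple this process to the opinion process with seed $v$. Both use the same Poisson clock of rate $p_{ij}$ for each ordered pair, and the same uniform variable to decide whether a copy is accepted. Let $S$ be the set holding $A$, and let $S'$ be the set carrying label $v$. We claim that $S\subseteq S'$ at all times.

While the inclusion holds, the relations $\Delta\le0$, $a\le d$ and $b\le c\le d$ give, term by term,
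$$f_i\le\delta_B+g_i\quad(i\in S),\qquad f_j\ge\delta_B+g_j\quad(j\notin S').$$
Only a copy between some $i\in S$ and some $j\notin S'$ could break the inclusion, and for such a pair $f_i-f_j\le g_i-g_j$. Thus if $j$ adopts $A$, it also adopts label $v$. If $i$ loses label $v$, it also adopts $B$. The claim follows.

So $A$ fixes from $v$ only if label $v$ fixes. The latter events are disjoint for different $v$, and therefore $\sum_v\rho_A(v)\le1$. This proves case (iv).

### D. Networks that amplify a single advantage

Let $H$ be a network, called the *core*, with a distinguished vertex $v$ of weighted degree $h$. Let $\phi_A$ and $\phi_B$ be the fixation probabilities in $H$ of a single $A$ and of a single $B$ placed at $v$. For $M>0$, put
$$\psi=F(\Delta+(b-c)M),$$
$$x=\frac hM\,\frac{1-\psi}{\phi_A}\,e^{dh-aM-\Delta},\qquad y=\frac Mh\,\frac{\phi_B}{\psi}\,e^{dM-ah-\Delta}.\tag{10}$$

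**Lemma 2.** *For every $H$, $v$ and $M$,*
$$\rho^*\ge\psi\,\frac{1-xy}{1+x}.$$

*Proof.* Add to $H$ a number $m$ of disjoint pairs, each joined internally by an edge of weight $M$. Join one member of each pair to $v$ by an edge of weight $\varepsilon$. We fix $m$ and let $\varepsilon\to0$.

Call a state *settled* if the core and each pair are separately unanimous. All rates are continuous at $\varepsilon=0$, where the components evolve independently and settle almost surely. The law of the first settled state reached from any state therefore converges to its law at $\varepsilon=0$. In that limit, a divided pair settles on $A$ with probability $\psi$.

A settled state changes only through an $\varepsilon$-edge, and the rates of these changes, divided by $\varepsilon$, have positive limits. Each pair that disagrees with the core contributes the following limiting rates of successful conversion.

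| Core | Pair | Core is converted | Pair is converted |
|---|---|---|---|
| $B$ | $A$ | $h^{-1}F(\Delta+aM-dh)\,\phi_A$ | $M^{-1}F(dh-aM-\Delta)\,(1-\psi)$ |
| $A$ | $B$ | $h^{-1}F(dM-ah-\Delta)\,\phi_B$ | $M^{-1}F(\Delta+ah-dM)\,\psi$ |

Record the opinion of the core and the number $k$ of $A$-pairs. The limiting jump chain moves as follows:

- From $(B,k)$ with $k\ge1$, it goes to $(A,k)$ or $(B,k-1)$ with odds $1:x$.
- From $(A,k)$ with $k<m$, it goes to $(A,k+1)$ or $(B,k)$ with odds $1:y$.

This finite chain is absorbed almost surely. Its absorption probabilities solve a nonsingular linear system, so they are the limits of those for $\varepsilon>0$.

Let $\lambda=x(1+y)/(1+x)$. Substitution shows that the function
$$(B,k)\mapsto\lambda^k,\qquad (A,k)\mapsto xy\,\lambda^{k-1}$$
is harmonic for the limiting chain. It is nonnegative and equals 1 at $(B,0)$. Hence extinction from $(B,1)$ has probability at most $\lambda$.

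The seed lands in a pair with probability $2m/(2m+|H|)$. Consequently
$$\liminf_{\varepsilon\to0}\rho_A\ge\frac{2m}{2m+|H|}\,\psi\,(1-\lambda).$$
Since $1-\lambda=(1-xy)/(1+x)$, letting $m\to\infty$ finishes the proof. ∎

It remains to design one core for each advantage. Constants below depend only on the scores.

**Tolerance advantage, $b>c$.** Here $|b|<|c|$. Choose $\mu,\kappa$, and then a small $\gamma\in(0,1)$, such that
$$|b|<\mu<\kappa<\kappa':=(1-\gamma)|c|-\gamma d.$$
Let $H$ be a star with hub $v$ and $n=\lceil e^{\kappa w}\rceil$ leaves, each attached with weight $w/n$. Then $h=w$. Take $M=e^{\mu w}$ and let $w\to\infty$. Write $k$ for the number of leaves holding $B$.

Suppose that the hub holds $A$ and $k\ge1$. Its score minus that of a $B$-leaf is some $z\ge\Delta-|b|w$. Leaves turn to $A$ at total rate $kF(z)$, and the hub turns to $B$ at rate $(k/n)F(-z)$. The odds that the hub changes first are thus at most
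$$u_1=e^{|b|w-\Delta}/n.$$
Opinion $A$ takes the core if the hub wins $n$ such races in succession. Therefore
$$\phi_A\ge(1+u_1)^{-n}\ge\exp\!\big(-e^{|b|w-\Delta}\big).\tag{11}$$

Suppose next that the hub holds $B$ and $k\le\gamma n$. Its score is at most $\delta_B-\kappa'w$. An $A$-leaf has score $\delta_A+bw/n\ge\delta_A-1$ for large $w$. The odds that a leaf turns to $B$ before the hub turns to $A$ are at most
$$u_2=n\,e^{1-\Delta-\kappa'w}.$$

Both $u_1$ and $u_2$ tend to zero, so assume that they are at most $\frac18$. Let $Y=2k$ if the hub holds $A$, and $Y=2k+1$ otherwise. While $k\le\gamma n$, each jump raises $Y$ with probability at most $\frac18$, and then by at most 2. Every other jump lowers $Y$ by at least 1. Since $\frac48+\frac12=1$, the process $2^Y$ is a supermartingale until $k$ exceeds $\gamma n$. A single $B$ at the hub has $Y=1$, so
$$\phi_B\le2\cdot4^{-\gamma n}.\tag{12}$$

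Now $1-\psi\le e^{-\Delta-(b-c)M}\to0$, and Eqs. (10)–(12) give
$$\ln x\le-(b-c)e^{\mu w}+e^{|b|w-\Delta}+O(w),$$
$$\ln y\le d\,e^{\mu w}-\gamma e^{\kappa w}\ln4+O(w).$$
Both bounds tend to $-\infty$, because $|b|<\mu<\kappa$. Lemma 2 yields $\rho^*=1$, which is case (i).

**Agreement advantage, $a>d$.** Let $H$ be a triangle $v,u,u'$ with $\omega_{vu}=\omega_{vu'}=1$ and $\omega_{uu'}=w\to\infty$. Then $h=2$. The vertex $v$ can convert $u$ and $u'$ separately, so $A$ never has to be copied across the heavy edge.

Indeed, when only $v$ holds $A$, agent $u$ copies $v$ at rate
$$\frac{F(\Delta+2b-c-dw)}{w+1}.$$
After that, $u'$ copies $v$ at rate
$$\frac{F(\Delta+a+b-c(w+1))}{w+1}\ge\frac{F(\Delta+a+b)}{w+1}.$$
The total jump rate is at most 3, so $1/\phi_A=O(w^2e^{dw})$.

When only $v$ holds $B$, put $z=\Delta+aw+b-2c$. Agent $v$ returns to $A$ at rate $F(z)$ and is copied at rate $2F(-z)/(w+1)$. Hence $\phi_B=O(e^{-aw})$.

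With $M=1$ we get $xy=O(w^2e^{-(a-d)w})$, which is below 1 for large $w$. Lemma 2 gives $\rho^*>0$, which together with Appendix 3 proves case (iii).

If $b=c$, take $M=w$ instead. Then $\psi=F(\Delta)$, and both $x$ and $y$ are $O(we^{-(a-d)w})$. Hence $\rho^*\ge F(\Delta)$.

**Public advantage, $\Delta>0$.** Put $r=e^\Delta>1$. Let $H$ be the complete graph on $n$ vertices with equal weights, and take $M=r^{n/2}h$.

As $h\to0$, all feedback vanishes and $\psi\to F(\Delta)$. The number of $A$-holders in $H$ becomes a random walk with odds $r:1$ of increasing. Therefore
$$\phi_A\to\frac{1-r^{-1}}{1-r^{-n}}\ge1-r^{-1},\qquad \phi_B\to\frac{r-1}{r^n-1}\le r^{1-n}.$$
The limits of $x$ and $y$ are both $O(r^{-n/2})$. Letting $n\to\infty$ in Lemma 2 gives $\rho^*\ge F(\Delta)$.

The last two lower bounds match the ceiling of Subsection C. This proves case (ii) and completes the proof of Theorem 2. ∎

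### E. Representative cases

We now specialize to the three cases of Ref. [1], with $\beta>0$ restored.

**Case I:** Only public information matters, so $a=b=c=d=0$. For $\Delta>0$ we obtain $\rho^*=1/(1+e^{-\beta\Delta})$, whereas large complete graphs give $1-e^{-\beta\Delta}$. An arbitrarily small public advantage can thus yield a fixation probability above $\frac12$.

**Case II:** Only positive feedback matters, so $\Delta=b=c=0$, and we take $d>0$. For $N\ge3$, Eq. (6) favors $A$ when $a/d>(Q+U)/(Q-U)$. Theorem 2 gives $\rho^*=\frac12$ for every $a/d>1$. No ratio, however large, gives $\rho_A>\frac12$ on any network.

**Case III:** Only negative feedback matters, so $\Delta=a=d=0$, and we take $c<0$. Equation (6) favors $A$ when
$$\frac bc<\frac{2P-Q-U}{2P-Q+U}.$$
The inequality is printed in the opposite direction in Ref. [1], but division by $c<0$ reverses it. Theorem 2 gives $\rho^*=1$ for every $b/c<1$.

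The two theorems differ when both kinds of feedback are present. For example, take $\Delta=0$ and $(a,b,c,d)=(2,-5,-1,1)$. No network favors $A$ under weak selection, yet $\rho^*>0$ for every $\beta>0$. The networks that achieve this have weights that scale as $1/\beta$, so the first-order expansion does not describe them.

## IV. Conclusion

We have determined which opinions can be promoted by some weighted network in the model of Ref. [1]. Under weak selection, an agreement advantage can offset a tolerance deficit only if the deficit is less than three times as large, and joined stars show that this constant is optimal. With strong ties, any one advantage gives a fixation probability bounded away from zero. Public information, positive feedback and negative feedback, each acting alone in favor of $A$, have the exact ceilings $F(\Delta)$, $\frac12$ and 1.

The exact value of $\rho^*$ in case (iii) remains open. Our constructions for Theorem 2 use widely separated weights, and we give no bound on their fixation times. Weights are necessary in case (i): on an unweighted network the difference in Eq. (8) is at most $\Delta+b-c$, so Eq. (9) gives $\rho_A\le F(\Delta+b-c)<1$. A classification for unweighted networks at fixed $\beta$ is also open.

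## Appendix

### 1. Derivation of Eq. (6)

We follow the perturbation method of Refs. [1,3]. Since $\pi_ip_{ij}=\pi_jp_{ji}$, the drift of $\sum_i\pi_is_i$ is
$$\sum_{i,j}\pi_ip_{ij}(s_j-s_i)F(f_j-f_i)=\frac\beta2\sum_{i,j}\pi_ip_{ij}(s_i-s_j)f_i+O(\beta^2).$$
Its expected time integral equals $\rho_A-1/N$. The expected time spent in each of the finitely many mixed states is smooth in $\beta$.

At $\beta=0$, the opinion process is the label process of Section III A run at half speed, with $A$ assigned to one uniformly chosen label. In the time scale of the label process we therefore have
$$\rho_A'=\int_0^\infty E\Big[\sum_{i,j}\pi_ip_{ij}(s_i-s_j)f_i\Big]\,dt.$$

Fix the labels and sum over the $N$ choices of the label that represents $A$. The term $(i,j)$ contributes only if $i$ and $j$ have different labels and one of these two is chosen. The basic scores then contribute $\delta_A-\delta_B$, which integrates to $\Delta K$.

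Feedback from a neighbor $k$ of $i$ carries the weight $\pi_ip_{ij}\omega_{ik}=W\pi_i^2p_{ij}p_{ik}$. It contributes:

- $a-d$ if $k$ shares the label of $i$;
- $b-c$ if $k$ shares the label of $j$;
- $b-d$ if $k$ has a third label.

Let $V$, $Z$ and $U$ be the expected durations of these three patterns, summed with weights $\pi_i^2p_{ij}p_{ik}$. Then
$$N\rho_A'=\Delta K+W\,[(a-d)V+(b-c)Z+(b-d)U].$$
We have $P=V+Z+U$, and symmetry in $j$ and $k$ gives $Q=2V+U$. Eliminating $V$ and $Z$ gives Eq. (6).

### 2. Derivation of Eq. (7)

Fix $L$ and let $D=n+L-1$ be the degree of a hub. Let $t_1$, $t_2$ and $t_3$ be the times $T$ for a hub and its own leaf, for two hubs, and for a hub and a leaf of another hub. Two leaves have time $t_1+\frac12$ if they share a hub, and $t_3+\frac12$ otherwise. Equation (4) reads
$$\begin{aligned}
2t_1&=1+\tfrac{n-1}{D}\big(t_1+\tfrac12\big)+\tfrac{L-1}{D}t_3,\\
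2t_2&=1+\tfrac{2n}{D}t_3+\tfrac{2(L-2)}{D}t_2,\\
2t_3&=1+t_2+\tfrac nD\big(t_3+\tfrac12\big)+\tfrac{L-2}{D}t_3+\tfrac1Dt_1.
\end{aligned}$$
The second equation gives $t_2=(D/2+nt_3)/(n+1)$. The third then becomes
$$\Big(\frac1D+\frac1{n+1}\Big)t_3=1+\frac{D}{2(n+1)}+\frac n{2D}+\frac{t_1}D.$$
Together with the first, this is a linear system for $t_1$ and $\zeta=t_3/n$. Its coefficients converge to those of the nonsingular system $2\zeta=2$, $t_1=\frac32+(L-1)\zeta$. Hence
$$t_1\to L+\tfrac12,\qquad t_2/n\to1,\qquad t_3/n\to1.$$
At a hub $i$ it follows that
$$P_i=\frac{nt_1+(L-1)t_2}{D}\to2L-\frac12,$$
$$Q_i=\frac{n(n-1)(t_1+\frac12)+2n(L-1)t_3+(L-1)(L-2)t_2}{D^2}\to3L-1.$$

Let $u$ be the value of $U_{ijk}$ for a hub and two of its leaves. Three leaves of one hub have the value $u+\frac13$. By Eq. (3), two leaves of one hub together with a different hub have a value of at most $t_1+\frac12$. Equation (5) therefore gives
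$$3u=1+\frac{n-2}{D}\Big(u+\frac13\Big)+O(1/n),$$
so $u\to\frac23$. The other triples centered at a hub contribute $O(t_1/n+t_2/n^2)\to0$, again by Eq. (3).

Finally, $\pi_i\to1/(2L)$ at each hub. At a leaf, $P_i=t_1$ and $\pi_i=O(1/n)$, and the contributions to $Q$ and $U$ vanish. Summing over vertices gives Eq. (7) and shows that $K$ is bounded.

### 3. The ceiling is not approached when $b<c$ and $\Delta\le0$

We show that a seed of small weighted degree rarely succeeds, while any other seed pays a definite penalty in Eq. (8). Recall that $\beta=1$. Put
$$X=\sum_i\omega_is_i,\qquad \alpha=2\max\{1,\,a,\,e^{|c|}-1\},\qquad G(X)=1-e^{-\alpha X}.$$

Suppose that $X\le1$, and consider an edge with $s_i=1$ and $s_j=0$. The total weight joining $j$ to holders of $A$ is at most $\min\{\omega_j,1\}$. Thus $z=f_i-f_j\le a\omega_i+|c|\min\{\omega_j,1\}$, and convexity of the exponential gives
$$e^z\le e^{\alpha\omega_i/2}\,(1+\alpha\omega_j/2).$$
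The contribution of this edge to the drift of $G(X)$ is
$$\omega_{ij}F(-z)\,e^{-\alpha X}\left[e^z\,\frac{1-e^{-\alpha\omega_j}}{\omega_j}-\frac{e^{\alpha\omega_i}-1}{\omega_i}\right].$$
It is nonpositive, because $(1-e^{-t})/t\le(1+t/2)^{-1}$ and $(e^t-1)/t\ge e^{t/2}$ for $t>0$.

So $G(X)$ is a supermartingale until $X$ exceeds 1 or consensus is reached. Optional stopping and concavity of $G$ give
$$\rho_A(i)\le\frac{G(\omega_i)}{G(\min\{W,1\})}\le\frac{C\omega_i}{\min\{W,1\}},\qquad C=\frac{\alpha}{G(1)}.$$
If $W\le1$, this yields $\rho_A\le C/N$.

Now let $W>1$. Choose $\eta>0$, depending only on the scores, so small that $\Delta'=\Delta-(c-b)\eta$ satisfies $C\eta\le F(\Delta')^2$. Let $q$ be the fraction of vertices with $\omega_i\ge\eta$. For these vertices, Eq. (9) applies with $z=\Delta'$. For the others, $\rho_A(i)\le C\eta$. Concavity and $\sum_i\theta_i=N$ give
$$\rho_A\le(1-q)\,C\eta+\frac{q\,e^{\Delta'}}{q+e^{\Delta'}}.$$
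On $0\le q\le1$, the derivative of the right side is at least $F(\Delta')^2-C\eta\ge0$. Its maximum is therefore $F(\Delta')$, attained at $q=1$. Hence $\rho^*\le F(\Delta')<F(\Delta)$.
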